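# Preference-Blind Flips: Nearly Parametric Estimation of Linear Preferences with a Fixed Fraction of Reversed Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fixed fraction $\rho$ of preference labels is flipped in an arbitrary pattern, existing guarantees either leave a non-vanishing error or assume a consistent initial fit. We show that the damage depends on how well the flips are aimed. We study a linear Bradley–Terry model in dimension $p$ whose features are sub-Gaussian with an independent Gaussian component. An adversary sees all $n$ feature vectors and gives each comparison any flip probability in $[0,1]$, with average at most $\rho$.

Suppose that, from the adversary's viewpoint, the preference direction is uniform on a cap of radius $r$. If $\rho$ is small, $r\gtrsim\rho\log(1/\rho)$ and $n$ is large, a polynomial-time estimator has angular error $r^{-1}n^{1/(p-1)}\sqrt{p/n}$ up to logarithms, except with probability $O(r^{-7}2^{-p})$. If $r\lesssim\rho/(\log(1/\rho)\sqrt{\log n})$, the adversary can force an error of order $r$ on every estimator.

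For standard Gaussian features and a uniform direction, we tolerate every $\rho<1/2$, even if the adversary is told a small multiple of $p$ bits about the preference. In that setting, with bounded signal and $p\gtrsim\log n$, we also recover the scale of the preference at rate $n^{o(1)}\sqrt{p/n}$.

## 1 Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) fits a policy to pairwise comparisons, some of which are wrong. The errors need not be scattered at random. An annotator may reverse every comparison on one topic or in one style, and collecting more data does not dilute such errors.

Luo, Kesireddy and Vallepu (2026) formulate this problem with one unknown reliability weight per comparison, and let the flipped set depend arbitrarily on the features. They prove that their method, RW-DPO, is consistent for a fixed fraction of flips, provided it starts from a fit whose direction is already consistent (their Assumption 3). They also observe that flipping the wedge between the true direction and a decoy pulls the fit to the decoy (their Remark 3). This leaves open when any procedure can produce a consistent direction.

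Building the wedge requires knowing the true direction. We ask what happens when the flips are arbitrary but that knowledge is imperfect. We assume no smoothness or parametric form for the flips, and whole regions of feature space may be reversed.

Our contributions, for a linear index and the features described above, are:

1. **A bound on what one flip pattern can damage** (Theorem 2). For every pattern with small $\rho$, a polynomial-time estimator is accurate for all preference directions outside a controlled collection of small caps. It needs no initial fit and allows ties, graded reliabilities, growing dimension, and any signal strength from constant to $n$.
2. **A threshold in the adversary's knowledge** (Theorem 1, Corollary 1). Up to logarithmic factors, angular uncertainty above $\rho$ in enough dimensions gives a nearly parametric rate. Uncertainty below $\rho$ can be made irremovable.
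3. **Every flip rate below one half, and the scale** (Theorem 3, Corollary 2). For standard Gaussian features, all but an $O(e^{-cp})$ fraction of directions are recovered at any $\rho<1/2$. The scale, which the DPO policy also depends on, is recovered when the signal is bounded and $p\ge C\log n$.
4. **Recovery of the flipped set** (Corollary 3), up to a fraction that vanishes as the signal and the sample grow.

## 2 Related work

| Work | Flips allowed | Error |
|---|---|---|
| Chowdhury et al. (2024) | one known rate | order $n^{-1/2}$ |
| Maximum score, Massart learners | probability below $1/2$ everywhere | vanishes |
| Bukharin et al. (2024) | bounded shifts on any set | vanishes if $\rho\to0$ |
| Awasthi et al. (2017), Yang et al. (2026) | any set | order $\rho$ |
| Luo et al. (2026) | any set, given the features | vanishes, given a consistent initial fit, growing signal and fixed $p$ |
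| This paper | any weights, given the features | nearly $\sqrt{p/n}$ for large $p$, outside exceptional directions |

**Sign-preserving noise.** Maximum score estimation (Manski, 1975; Aouad et al., 2025) and learning under Massart noise (Diakonikolas et al., 2020) require the likelier label to be correct at every point. That condition fails here on a fixed fraction of the data.

Our estimating equation is that of the smoothed maximum score estimator (Horowitz, 1992), with a flat-top kernel (Politis and Romano, 1999). Horowitz assumes the sign condition and smoothness of the noise, and we assume neither. Iterating with a shrinking bandwidth follows Awasthi et al. (2017) and Chen et al. (2024).

**Adversaries with limited knowledge.** Oblivious outliers in regression (d'Orsi et al., 2021) are chosen without seeing the features. Our adversary is closer to the jammer of an arbitrarily varying channel, who knows the code but not the message (Csiszár and Narayan, 1988; Langberg, 2008). Theorem 1 adapts the symmetrization attack from that literature. Randomizing the target slightly is in the spirit of smoothed analysis (Spielman and Teng, 2004).

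**Generic projections.** It is classical that most projections of a rough object are regular (Hall and Li, 1993; Peres and Schlag, 2000). Lemma 1 is a large-sieve form of this principle, made uniform over signs chosen after the sample is seen.

## 3 Background: the linear-index model

For a log-linear policy, the DPO margin of comparison $i$ is $\theta\cdot\phi_i$ with $\phi_i\in\mathbb R^p$. Write the true parameter as $\theta^*=\kappa\vartheta$ with $\|\vartheta\|=1$, and put
$$v=\vartheta\cdot\phi,\qquad g(v)=\tanh(\kappa v/2),\qquad \varepsilon=\sqrt{p\log n/n}.$$
A clean Bradley–Terry label in $\{\pm1\}$ has mean $g(v)$.

We write $P_n$ for the sample average and $P$ for expectation over a fresh $\phi$. DPO minimizes $P_n\log(1+e^{-Y\theta\cdot\phi})$. With clean labels and bounded $\kappa$, the benchmark error is $\sqrt{p/n}$ (Zhu et al., 2023). A *cap* is a ball for the angular distance on the unit sphere.

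## 4 A contamination model with preference-blind reliability

**Assumption 1 (Design and signal).** Let $p\ge2$ and $B\ge1$. The $\phi_i$ are independent copies of $\psi+\zeta$, where $\zeta\sim N(0,I_p)$ is independent of $\psi$, and $\mathbb E\exp\{(u\cdot\psi)^2/B^2\}\le2$ for all unit $u$. Also $1/B\le\kappa\le n$.

The law of $\psi$ is unknown and may be skewed, correlated or clustered.

**Assumption 2 (Reliability weights).** The weights $w\in[0,1]^n$ are *admissible*, meaning $P_n(1-w)\le\rho$. Given the features, $w$ and $\theta^*$, the labels $Y_i\in\{\pm1\}$ are independent with
$$\mathbb EY_i=s_i\,g(v_i),\qquad s_i=2w_i-1 .$$

This is the model of Luo et al. A weight of $0$ reverses a comparison, and a weight of $1/2$ makes it a tie.

To measure what the weights reveal about $\vartheta$, call a law on the sphere *$(r,d)$-spread* if every cap of radius $x$ has probability at most $(x/r)^d$. For $r\le\pi/2$, the uniform law on a cap of radius $r$ is $(2r/\pi,p-1)$-spread.

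Throughout, $c$ and $C$ are small and large positive constants that depend only on $B$. In Theorem 3 and its corollaries they may also depend on $\rho$.

## 5 Method: moving the score to high frequencies

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Define
$$K_\omega(v)=\frac1{2\pi}\int\chi(t/\omega)e^{itv}\,dt=\omega K_1(\omega v).$$
Given a unit vector $\vartheta_0$, let $\Pi$ project onto $\vartheta_0^\perp$. Given also a function $D(\phi)$ with values in $(0,1]$, put
$$U_\omega(\theta)=P_n[YD\,K_\omega(\theta\cdot\phi)\,\Pi\phi],\qquad J_\omega(\theta)=-P_n[YD\,K_\omega'(\theta\cdot\phi)\,\Pi\phi\phi^\top\Pi].$$
We solve $U_\omega=0$ on the plane $\vartheta_0+\vartheta_0^\perp$, where $U_\omega$ has derivative $-J_\omega$. All matrices below act on $\vartheta_0^\perp$.

For $\omega$ well above $\kappa$, the product $gK_\omega$ has almost no frequencies below $\omega/2$. The bias of the equation therefore consists of high-frequency Fourier coefficients of $s$ along the line through $\vartheta$. The next lemma shows that large coefficients are confined to a few balls. Define
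$$S(\xi)=\max_{j\in\{0,1,2\},\ \|u\|=1}\big|P_n[s\,(u\cdot\phi)^je^{i\xi\cdot\phi}]\big| .$$

**Lemma 1 (Spectrum of a flip pattern).** Let Assumption 1 hold and $\varepsilon\le c$. With probability at least $1-n^{-p}$ over the features, the following holds for all $w\in[0,1]^n$ and $\ell\in(0,1/2]$. The set $\{\xi:\|\xi\|\le3n^6,\ S(\xi)>\ell+C\varepsilon\}$ is covered by $C\ell^{-2}$ balls of radius $C\sqrt{\log(1/\ell)}$.

Neither the number of balls nor their radius depends on $p$. Far from the origin, most lines miss them all.

## 6 Algorithm

The constants $R,\beta,\omega_s$ are fixed in the proofs. The user chooses a resolution $M$. The algorithm does not know $\kappa$.

### 6.1 Two starts

*Start A (small $\rho$).* Minimize the DPO loss over $\|\theta\|\le R$ to accuracy $\varepsilon$. Let $\vartheta_0$ be the direction of the result, and take $D\equiv1$.

*Start B (standard Gaussian features, any $\rho<1/2$).* Let $\vartheta_0$ be the direction of $P_n[Y\phi]$. A large share of flips can make $J_\omega$ singular, so we damp high-leverage comparisons with a weight like that of Tyler (1987):
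$$D_W(\phi)=\frac{\beta^2}{\beta^2+\phi^\top W\phi},\qquad W\succeq0,\quad \operatorname{tr}W=1,\quad W\vartheta_0=0 .$$
Put $z_i=-Y_iK'_{\omega_s}(\vartheta_0\cdot\phi_i)$ and $\Phi(W)=P_n[z\log(\beta^2+\phi^\top W\phi)]$. Run Frank–Wolfe descent on $\Phi$ until
$$\lambda_{\min}(\nabla\Phi(W))\ge\langle\nabla\Phi(W),W\rangle-1/n,\tag{1}$$
and take $D=D_W$.

### 6.2 The full procedure

**Algorithm 1.**

1. Compute $(\vartheta_0,D)$ by Start A or Start B. Set $\theta\leftarrow\vartheta_0$ and $\omega\leftarrow\omega_s$.
2. *(Stage $\omega$.)* Set $J\leftarrow J_\omega(\theta)$. Repeat $\theta\leftarrow\theta+J^{-1}U_\omega(\theta)$ for $\lceil\log_2n\rceil$ steps.
3. If $\|J\|\le\omega/M$ or $\omega\ge M\varepsilon^{-1/2}$, return $\hat\vartheta=\theta/\|\theta\|$. Otherwise double $\omega$ and go to step 2.

We measure time in arithmetic operations and evaluations of $K_1$, $K_1'$ and elementary functions.

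## 7 Theoretical analysis

Section 7.1 shows how much knowledge lets an adversary defeat every estimator. Section 7.2 shows that slightly less does not defeat Algorithm 1. The proofs are in the appendices.

### 7.1 Information limit for aimed flips

**Theorem 1 (Aimed flips).** Let Assumptions 1 and 2 hold, with $\kappa$ known, $n\ge2$, $0<\rho\le1/2$ and
$$0<r\le\frac{c\rho}{\log(1/\rho)\sqrt{\log n}} .$$
Let $\vartheta$ be independent of the features and uniform on a known set that lies in a cap of radius $r$ and contains a cap of radius $r/2$. Then some randomized rule, choosing admissible weights from the features alone, makes every estimator satisfy $\angle(\hat\vartheta,\vartheta)\ge r/80$ with probability at least $2/5$.

### 7.2 Estimation without an initial fit

The main theorem involves no prior on $\vartheta$.

**Theorem 2 (Each flip pattern damages few directions).** Let Assumptions 1 and 2 hold, and let $\nu\ge2$ and $M$ satisfy
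$$\rho\nu\le c,\qquad M\ge C\max\{\nu,\log n\},\qquad M^4\varepsilon\le c .$$
With probability at least $1-n^{-p}$ over the features, every admissible $w$ has an exceptional set $\mathcal E(w)$ that is the union of

- at most $C\nu_j^6$ caps of radius $C(\log\nu_j)/\nu_j$ for each $j\ge0$, where $\nu_j=2^j\nu$, and
- at most $Cn$ caps of radius $C(\log n)/M$,

with the following property. For every $\theta^*$ with $\vartheta\notin\mathcal E(w)$, with probability at least $1-n^{-p}$ over the labels, Algorithm 1 with Start A runs in polynomial time and
$$\angle(\hat\vartheta,\vartheta)\le CM\varepsilon .$$

**Corollary 1 (Rates under blind flips).** Let Assumptions 1 and 2 hold. Suppose that the law of $\vartheta$ given the features and the weights is $(r,d)$-spread, where $r\le1/2$, $d\ge14$ and $\rho\le cr/\log(1/r)$. Take $M=Cr^{-1}n^{1/d}\log n$ and suppose $M^4\varepsilon\le c$. Then with probability at least $1-Cr^{-7}2^{-d}-2n^{-p}$,
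$$\angle(\hat\vartheta,\vartheta)\le Cr^{-1}n^{1/d}(\log n)^{3/2}\sqrt{p/n}.$$

For $d\ge\log n$, the sample-size condition is $n\ge Cr^{-8}p\log^9n$, and the rate is $\sqrt{p/n}$ up to $r^{-1}$ and logarithms. Uncertainty in about $\log n$ dimensions therefore suffices, however large $p$ is. For fixed $p$ the error tends to zero, while the bound on the exceptional probability stays fixed.

**Theorem 3 (Any flip rate below one half).** Let Assumptions 1 and 2 hold with $\psi=0$ and a fixed $\rho\in(0,1/2)$. Take $M=Cn^{1/(p-1)}\log n$ and suppose $M^4\varepsilon\le c$. With probability at least $1-n^{-p}$ over the features, every admissible $w$ has an exceptional set of uniform measure at most $Ce^{-cp}$. For $\vartheta$ outside it, with probability at least $1-n^{-p}$ over the labels:

(a) Algorithm 1 with Start B runs in polynomial time and
$$\angle(\hat\vartheta,\vartheta)\le Cn^{1/(p-1)}(\log n)^{3/2}\sqrt{p/n}.$$

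(b) If also $\kappa\le B$ and $p\ge C\log n$, a polynomial-time estimate $\hat\kappa$ satisfies
$$\|\hat\kappa\hat\vartheta-\theta^*\|\le e^{C\sqrt{\log n}}\sqrt{p/n}.$$

The bound $1/2$ is optimal, since $w\equiv1/2$ erases the labels. Luo et al. argue that flips among close calls bias every estimator of the scale (their Remark 4). Under the conditions of (b), each flip pattern has this effect on only an exponentially small set of directions.

**Corollary 2 (Leaked bits).** In Theorem 3, let $\vartheta$ be uniform and independent of the features. Let $w$ depend on the features and on a message computed from $\theta^*$. If the message has at most $cp$ bits, the conclusions hold with probability at least $1-Ce^{-cp}$. With $Cp\log\log n$ bits, an adversary can force error $c/\sqrt{\log n}$ on every estimator with probability at least $2/5$.

**Corollary 3 (Flags).** In Theorem 2 or 3, let $w\in\{0,1\}^n$. Except with additional probability $2n^{-p}$, the flagged set $\{i:Y_i\hat\vartheta\cdot\phi_i<0\}$ differs from $\{i:w_i=0\}$ in at most $C(\kappa^{-1}+M\varepsilon)n$ comparisons.

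**Remark (Blindness does not rescue DPO).** Take $\psi=0$ and $s=1-\rho+\rho\cos(e\cdot\phi)$ for a fixed unit vector $e$. By Gaussian integration by parts, the population DPO gradient at any multiple of $\vartheta$ has component $\frac\rho2(u\cdot e)P[\sin(e\cdot\phi)g(v)]$ along $u\perp\vartheta$. The last factor is analytic in $e\cdot\vartheta$, with positive derivative at zero. So for almost every $\vartheta$, the population DPO fit points in the wrong direction.

## 8 Conclusion

In a linear-index model, a fixed fraction of arbitrary feature-dependent flips is compatible with nearly parametric estimation when the flips are not aimed at the true preference. For small $\rho$ we located the required accuracy of aim up to logarithmic factors.

The upper bounds use the Gaussian component of the features. They do not cover flips chosen from the true margins or the clean labels, and we do not claim that the rate is optimal for growing $\kappa$. Neural policies, and flip rates near $1/2$ for general designs, remain open.

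## Appendix A: Lemmas

### A.1 Design facts and uniform deviations

Let $\|\theta\|\in[1/2,3]$, let $u,u',u_l$ be unit vectors, and let $j,j'\le2$ and $k\le4$. For a function $H$ on $\mathbb R$, $\|H\|_1$ is its Lebesgue $L^1$ norm.

**(F1)** $P\big[|H(\theta\cdot\phi)|\prod_{l\le k}|u_l\cdot\phi|\big]\le C\|H\|_1$.

**(F2)** $P[H(\theta\cdot\phi)(u\cdot\phi)^j]=\int Hf_j$, where $f_j$ is $C$-Lipschitz. If $|u\cdot\theta|\le\|\theta\|/2$, then $f_2(0)\ge c$.

**(F3)** $|P[(u\cdot\phi)^j(u'\cdot\phi)^{j'}e^{i\xi\cdot\phi}]|\le Ce^{-\|\xi\|^2/4}$.

For (F1) and (F2), condition on $\psi$ and on the part $\zeta_\perp$ of $\zeta$ orthogonal to $\bar\theta=\theta/\|\theta\|$. With $\varphi$ the standard normal density and $y=(x-\theta\cdot\psi)/\|\theta\|$,
$$f_j(x)=\|\theta\|^{-1}\,\mathbb E\big[(u\cdot\psi+u\cdot\zeta_\perp+y\,u\cdot\bar\theta)^j\varphi(y)\big].$$
Polynomials times $\varphi$ are bounded and Lipschitz, which gives the upper bounds. Averaging over $\zeta_\perp$ gives $f_2(0)\ge c\,\mathbb E\varphi(\bar\theta\cdot\psi)\ge c$. For (F3), completing the square in $\zeta$ gives the bound $C(1+\|\xi\|)^4e^{-\|\xi\|^2/2}$.

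Call a family *regular* if its members are $(u\cdot\phi)^jb_\alpha(\phi)$, where $\|u\|\le1$, $j\le2$, $|b_\alpha|\le1$, the parameter $\alpha$ lies in a ball of radius $n^C$ in $\mathbb R^{Cp}$, and
$$|b_\alpha(\phi)-b_{\alpha'}(\phi)|\le(n+\|\phi\|)^C\|\alpha-\alpha'\|.$$
The test functions below are built from a bounded number of linear forms and Lipschitz functions, with parameters of size at most $n^C$. Once the multiplier $b$ is divided by a bound on its supremum, they belong to finitely many regular families. Let $\mathcal H$ be the union of these families and $\mathcal F$ its absolutely convex hull.

**Lemma 2 (Uniform deviations).** If $\varepsilon\le c$, there is an event $\Omega$ of the features, of probability at least $1-n^{-p}$, on which:

(a) $|P_nh-Ph|\le C\varepsilon$ for all $h\in\mathcal H$, and $P_n|F|\le P|F|+C\varepsilon$ for all $F\in\mathcal F$.

(b) For each fixed $(w,\theta^*)$, with probability at least $1-n^{-p}$ over the labels, $|P_n[(Y-sg)h]|\le C\varepsilon$ for all $h\in\mathcal H$.

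*Proof.* Let $q=p\log n\le n$, let $\sigma_i$ be independent random signs, and put $Z=\sup_{\mathcal H}|P_n[\sigma h]|$. Each $h(\phi)$ is sub-exponential with norm at most $C$. Bernstein's inequality gives $\|P_n[\sigma h]\|_{L^q}\le C\varepsilon$.

A parameter net of mesh $n^{-C'}$ has $e^{O(q)}$ points, so taking the maximum over it costs a constant factor in $L^q$. The discretization error has $L^q$ norm at most $1/n$ for large $C'$. Hence $\|Z\|_{L^q}\le C\varepsilon$.

The supremum defining $Z$ is unchanged if $\mathcal H$ is replaced by $\mathcal F$. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), composing with a 1-Lipschitz map that fixes zero at most doubles its $L^q$ norm. Apply this to $x\mapsto|x|$. By symmetrization, the suprema of both deviations in (a) then have $L^q$ norm at most $C\varepsilon$.

Define $\Omega$ by applying Markov's inequality to the sum of these two suprema and $(\mathbb E_\sigma Z^q)^{1/q}$. Given the features, the $Y_i-s_ig(v_i)$ are independent, centred and bounded by $2$. Conditional symmetrization, contraction and Markov's inequality give (b). ∎

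All upper bounds are proved on $\Omega$ and the event in (b). There $P_n(u\cdot\phi)^2\le C$ for unit $u$, so $S\le C$ and $\max_i\|\phi_i\|\le C\sqrt n$.

*Proof of Lemma 1.* Suppose that the set contains $N$ points $\xi_m$ at mutual distance at least $R_0$. Choose $j_m$, $u_m$ and phases $a_m$ so that each $h_m=e^{ia_m}(u_m\cdot\phi)^{j_m}e^{i\xi_m\cdot\phi}$ has $P_n[sh_m]>\ell+C\varepsilon$.

Let $F=\operatorname{Re}N^{-1}\sum_mh_m\in\mathcal F$. Since $|s_i|\le1$,
$$\ell+C\varepsilon<P_n[sF]\le P_n|F|\le(PF^2)^{1/2}+C\varepsilon .$$
By (F3), $PF^2\le C/N+Ce^{-R_0^2/4}$. This is a contradiction for $N\ge C\ell^{-2}$ and $R_0=C\sqrt{\log(1/\ell)}$. A maximal $R_0$-separated subset gives the cover. ∎

### A.2 The exceptional set

Call $D$ an *$A$-damping* if $D(\phi)=\mathbb Ee^{i\Xi\cdot\phi}$ for a symmetric random vector $\Xi$ with $\mathbb P(\|\Xi\|>x)\le2e^{-x/A}$. The constant $1$ is a $1$-damping.

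Every $D_W$ is a $(4/\beta)$-damping. Indeed, take $\Xi=\beta^{-1}\sqrt{2E}\,W^{1/2}G$, with $E$ standard exponential and $G$ an independent standard Gaussian vector. Then $\beta\|\Xi\|\le E+\|W^{1/2}G\|^2/2$, so $\mathbb Ee^{\beta\|\Xi\|/4}\le2$.

From now on constants may depend on $A$. A factor $\cos(\xi\cdot\phi)$ with $\|\xi\|\le n$ preserves regularity, and $\|\Xi\|>n$ has negligible probability. So the bounds of Lemma 2 for $h$ also hold for $hD$, uniformly over $A$-dampings.

Call $\vartheta$ *$(x,\ell)$-bad* if $t\vartheta+\xi$ lies in one of the level-$\ell$ balls of Lemma 1 for some $|t|\ge x$ and $\|\xi\|\le A\log(1/\ell)$. Then $t\vartheta$ is within $C\log(1/\ell)$ of the centre of that ball. Hence the bad directions lie in $C\ell^{-2}$ caps of radius $C\log(1/\ell)/x$.

Let $\mathcal E(w)$ be the union of these caps for the pairs $(\nu_j,\nu_j^{-3})$, $j\ge0$, and for $(c_0M,\varepsilon)$. The constant $c_0$ is fixed in Lemma 5. This set has the form stated in Theorem 2.

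Let $\vartheta\notin\mathcal E(w)$, $b\in[1,2]$, $j\le2$ and $\|u\|=1$. Average over $\Xi$, using $S\le C$ on the event $\|\Xi\|>A\log(1/\ell)$, which has probability at most $2\ell$. This gives
$$\big|P_n[sD(u\cdot\phi)^je^{itb\,\vartheta\cdot\phi}]\big|\le
\begin{cases}C(|t|^{-3}+\varepsilon),&\nu\le|t|\le n^6,\\ C\varepsilon,&c_0M\le|t|\le n^6.\end{cases}\tag{2}$$

The target of the iteration is $\theta^\circ=b\vartheta$ with $b=1/(\vartheta\cdot\vartheta_0)$. Both starts will ensure $b\in[1,1.1]$. When analysing the stages we rescale, writing $v=\theta^\circ\cdot\phi$ and $g(v)=\tanh(\kappa'v/2)$ with $\kappa'=\kappa/b$.

**Lemma 3 (Test functions of integral zero).** Let $\vartheta\notin\mathcal E(w)$ and $\nu\varepsilon\le1$. Let $H$ be a Schwartz function with $\int H=0$ and $\|H''\|_1\le n^4$. Then for $j\le2$ and unit $u$,
$$\big|P_n[sD(u\cdot\phi)^jH(v)]\big|\le C\big(\nu\|vH\|_1+\varepsilon\log n\,\|H'\|_1+n^{-2}\big).$$

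*Proof.* Split $H$ into $H*K_\nu$ and a remainder. The first part contributes $\int HF$, where
$$F(x)=P_n[sD(u\cdot\phi)^jK_\nu(v-x)].$$
For $|x|\le n$, Lemma 2(a) and (F1) give $|F'(x)|\le C\nu+C\nu^2\varepsilon\le C\nu$. For $|x|>n$, the same bound follows from $|v_i|\le C\sqrt n$ and the decay of $K_1'$. Since $\int H=0$, we get $|\int HF|\le C\nu\|vH\|_1$.

The remainder has Fourier transform $(1-\chi(t/\nu))\hat H(t)$, which vanishes for $|t|\le\nu$. Also
$$|\hat H(t)|\le\min\big\{|t|\,\|vH\|_1,\ \ \|H'\|_1/|t|,\ \ \|H''\|_1/t^2\big\}.$$
Integrate the first bound against the term $|t|^{-3}$ in (2) and the second against the term $\varepsilon$. Use the third for $|t|>n^6$. ∎

### A.3 The stages

Put $\Lambda=\Lambda_\omega=\min\{\kappa,\omega\}$, $H_\omega=gK_\omega$ and $Q_\omega=-gK_\omega'$. We have
$$|g(v)|\le(\Lambda/\omega)(1+\omega|v|),\qquad 0\le g'\le\kappa,\qquad \textstyle\int g'=2.$$
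Hence, for both $G=H_\omega$ and $G=Q_\omega/\omega$,
$$\|G\|_\infty+\|G'\|_1\le C\Lambda,\qquad\|G\|_1\le C\Lambda/\omega,\qquad\|vG\|_1\le C\Lambda/\omega^2 .\tag{3}$$
For $\omega\le n$, the second derivatives of $H_\omega$ and $Q_\omega$ have $L^1$ norm at most $Cn^3$.

The function $H_\omega$ is odd. The Fourier transform of $g'$ is $2(\pi t/\kappa')/\sinh(\pi t/\kappa')>0$. So Parseval's identity gives
$$c\Lambda\le I_\omega:=\int Q_\omega=\int g'K_\omega\le C\Lambda.\tag{4}$$
Define
$$\bar U_\omega=P_n[sDH_\omega(v)\Pi\phi],\qquad \bar J_\omega=P_n[sDQ_\omega(v)\Pi\phi\phi^\top\Pi].$$

**Lemma 4 (One stage).** For $2\le\omega\le n$ and $\|\theta-\theta^\circ\|\le1/\omega$,
$$\|J_\omega(\theta)-\bar J_\omega\|\le C(\Lambda\omega\|\theta-\theta^\circ\|+\omega^2\varepsilon).\tag{5}$$
Moreover, for each $\mu\in(0,1]$ there is $\delta=\delta(\mu)\in(0,1)$ with the following property. Suppose that
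$$\omega^2\varepsilon\le\delta^2\Lambda,\qquad\bar J_\omega\succeq\mu\Lambda I,\qquad\|\bar U_\omega\|\le\delta^2\Lambda/\omega,\tag{6}$$
and that stage $\omega$ starts within $\delta/\omega$ of $\theta^\circ$. Then $\mu\Lambda/2\le\|J\|\le C\Lambda$, and the stage ends with
$$\|\theta-\theta^\circ\|\le\min\Big\{\frac\delta{2\omega},\ \frac1n+\frac{C(\|\bar U_\omega\|+\omega\varepsilon)}{\mu\Lambda}\Big\}.$$

*Proof.* Let $\Delta=\theta-\theta^\circ$ and $v_x=v+x\Delta\cdot\phi$. By Lemma 2, the left side of (5) is at most $C\omega^2\varepsilon$ plus
$$\sup_{\|u\|=1}\int_0^1P\big[|g(v)|\,|K_\omega''(v_x)|\,|\Delta\cdot\phi|\,(u\cdot\phi)^2\big]\,dx .$$
Insert $|g(v)|\le(\Lambda/\omega)(1+\omega|v_x|+\omega|\Delta\cdot\phi|)$ and apply (F1). This proves (5).

Lemma 2, (F1) and (3) also give $\|\bar J_\omega\|\le C(\Lambda+\omega^2\varepsilon)$ and $\|U_\omega(\theta^\circ)-\bar U_\omega\|\le C\omega\varepsilon$.

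Under (6), every $J_\omega(\theta)$ on the ball of radius $\delta/\omega$ is within $C\delta\Lambda$ of $\bar J_\omega$. For small $\delta$, this gives $J\succeq\mu\Lambda I/2$ and $\|I-J^{-1}J_\omega(\theta)\|\le1/2$ on that ball. Each step therefore satisfies
$$\|\theta^+-\theta^\circ\|\le\tfrac12\|\theta-\theta^\circ\|+e,\qquad e=\frac{2\|U_\omega(\theta^\circ)\|}{\mu\Lambda}\le\frac{C\delta^2}{\mu\omega}\le\frac\delta{8\omega}.$$
The iterates stay in the ball and finish within $\delta/(n\omega)+2e$ of $\theta^\circ$. ∎

**Lemma 5 (From one good stage to the output).** For given $\mu\in(0,1]$ and $A$, there are constants $\mu'\le\mu$, $\delta=\delta(\mu')$, $L$ and $c_0$ such that the following holds. Let $M\ge C\log n$, $M^4\varepsilon\le c$ and $\vartheta\notin\mathcal E(w)$. Suppose that a stage $\omega_1\in[L\nu,M]$ starts within $\delta/\omega_1$ of $\theta^\circ$, and that $\bar J_{\omega_1}\succeq\mu\Lambda_{\omega_1}I$. Then $\angle(\hat\vartheta,\vartheta)\le CM\varepsilon$. Here $c$ and $C$ may depend on $\mu$ and $A$.

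*Proof.* We verify (6), with $\mu'$ in place of $\mu$, by induction over the executed stages $\omega\ge\omega_1$. Lemma 4 then places each stage in the ball required by the next.

Every such stage has $\omega\le2M\varepsilon^{-1/2}$ and $\omega/\Lambda\le CM$. At $\omega_1$, the latter holds because $\kappa\ge1/B$. Afterwards it holds because the preceding stage did not stop. Hence both $\omega^2\varepsilon/\Lambda$ and $\omega\varepsilon\log n$ are at most $CM^2\varepsilon^{1/2}$, which is as small as we wish.

Apply Lemma 3 to $Q_\omega/I_\omega-Q_{\omega_1}/I_{\omega_1}$ and to $H_\omega$. By (3) and (4),
$$\Big\|\frac{\bar J_\omega}{I_\omega}-\frac{\bar J_{\omega_1}}{I_{\omega_1}}\Big\|\le C\Big(\frac1L+\omega\varepsilon\log n\Big),\qquad\|\bar U_\omega\|\le C\Lambda\Big(\frac\nu{\omega^2}+\varepsilon\log n\Big).\tag{7}$$
Take $\mu'$ to be a small multiple of $\mu$, determined by (4), and then take $L$ large. This gives (6).

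It remains to bound $\bar U_\omega$ at the last stage. If $\omega\ge M\varepsilon^{-1/2}$, then (7) gives $\|\bar U_\omega\|\le C\Lambda\varepsilon\log n$.

Otherwise $\mu'\Lambda/2\le\|J\|\le\omega/M$. Since $M$ is large, this forces $\Lambda=\kappa$ and $\omega\ge\mu'M\kappa/2$. In particular $\omega/2\ge c_0M$, with $c_0=\mu'/(4B)$.

The function $\operatorname{sech}(x/2)$ is the characteristic function of the density $\operatorname{sech}(\pi t)$. Hence
$$\tanh(x/2)=\frac x2\int_0^1\operatorname{sech}^2(yx/2)\,dy=\frac x2\,\mathbb Ee^{iTx}$$
for a random variable $T$ with $\mathbb Ee^{|T|}<\infty$. Integration by parts in the definition of $K_\omega$ now gives
$$H_\omega(v)=\frac{i\kappa'}{4\pi\omega}\,\mathbb E\int\chi'(t/\omega)\,e^{i(t+\kappa'T)v}\,dt .$$
The integral runs over $\omega\le|t|\le2\omega$. The event $\kappa'|T|>\omega/2$ has probability at most $Ce^{-\mu'M/4}\le\varepsilon$. Off that event the second bound in (2) applies, so $\|\bar U_\omega\|\le C\Lambda\varepsilon$.

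In both cases Lemma 4 gives $\|\theta-\theta^\circ\|\le C(\log n+\omega/\Lambda)\varepsilon\le CM\varepsilon$. ∎

### A.4 Low frequencies for Gaussian features

**Lemma 6.** Let $\psi=0$, and fix constants $\omega_s,x_0,\eta>0$. With $v=\vartheta\cdot\phi$, attach to $\vartheta$ the functions
$$g(v)(u\cdot\phi),\qquad vg(v)-P[vg(v)],\qquad Q_{\omega_s}(v)-PQ_{\omega_s}(v),\qquad\cos(xv)-e^{-x^2/2},$$
for all unit $u\perp\vartheta$, $|x|\le x_0$ and $\kappa\in[1/B,n]$. If $\varepsilon\le c$, then for every $w$ the directions with an attached $h$ satisfying $|P_n[sh]|>\eta$ have measure at most $Ce^{-cp}$. Here $c$ and $C$ also depend on $\omega_s,x_0,\eta$.

*Proof.* Fix a small $\tau>0$. Greedily choose such directions $\vartheta_m$, with witnesses $h_m$ and their vectors $u_m$, subject to
$$|\vartheta_m\cdot\vartheta_l|\le\tau,\qquad|\vartheta_m\cdot u_l|\le\tau\qquad(l<m).$$

Fix $l<m$, and let $\phi'$ be the projection of $\phi$ onto $\vartheta_m^\perp$. Then $\mathbb E[h_m\mid\phi']=0$. Since $g$ is increasing and bounded, and $\vartheta_l\cdot\phi'$ has a bounded density,
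$$P|g(\vartheta_l\cdot\phi)-g(\vartheta_l\cdot\phi')|\le C\tau$$
uniformly in $\kappa$. The other factors in $h_l$ are $C$-Lipschitz functions of $\vartheta_l\cdot\phi$ or $u_l\cdot\phi$. By Hölder's inequality, $\|h_l(\phi)-h_l(\phi')\|_{L^2(P)}\le C\tau^{1/4}$. Hence $|P[h_lh_m]|\le C\tau^{1/4}$.

Average $N$ witnesses with suitable signs. As in Lemma 1, this gives $\eta\le C(N^{-1/2}+\tau^{1/8}+\varepsilon)$. So for small constant $\tau$, the selection stops after at most $C$ steps.

Every direction in question then lies in one of at most $C$ sets $\{\vartheta:|\vartheta\cdot e|>\tau\}$ with $\|e\|=1$. Each has measure at most $2e^{-p\tau^2/2}$. ∎

## Appendix B: Proofs of the main results

*Proof of Theorem 1.* Let $e$ be the centre of the outer cap, and put $h=Cr\sqrt{\log n}$. The adversary draws an independent copy $\vartheta'$ of $\vartheta$. Consider the conditions
$$\max_i|(\vartheta-e)\cdot\phi_i|\le h,\qquad\max_i|(\vartheta'-e)\cdot\phi_i|\le h,\qquad P_n\frac{2h}{|e\cdot\phi|+h}\le\rho .$$
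The last average has mean at most $Ch\log(1/h)\le\rho/20$, because $e\cdot\phi$ has a bounded density. By sub-Gaussian tails and Markov's inequality, all three conditions hold with probability at least $0.9$.

If the second or third condition fails, the adversary sets $w\equiv1$. Otherwise it sets
$$s_i=\operatorname{sign}(e\cdot\phi_i)\,\frac{g(\vartheta'\cdot\phi_i)}{g(|e\cdot\phi_i|+h)}\in[-1,1].$$
When $|e\cdot\phi_i|\ge h$, concavity of $g$ on $[0,\infty)$ gives $s_i\ge(|e\cdot\phi_i|-h)/(|e\cdot\phi_i|+h)$. So $1-w_i\le2h/(|e\cdot\phi_i|+h)$ for every $i$, and $w$ is admissible.

Comparing cap volumes gives $\mathbb P\{\angle(\vartheta,\vartheta')\le r/40\}\le(\pi/40)^{p-1}\le0.1$. Consider the event that all three conditions hold and $\angle(\vartheta,\vartheta')>r/40$. It has probability at least $0.8$ and is symmetric in $(\vartheta,\vartheta')$. On it, the label means $s_ig(\vartheta\cdot\phi_i)$ are also symmetric in $(\vartheta,\vartheta')$.

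On this event any estimate is at least $r/80$ from one of the two directions. By symmetry, it is that far from $\vartheta$ with probability at least $0.4$. ∎

*Proof of Theorem 2.* We show that the early stages succeed for every admissible $w$, and then apply Lemma 5.

*Early stages.* Here $D\equiv1$. Write $s=1-2(1-w)$, and let $u\perp\vartheta_0$ be a unit vector. By (F2), (3) and (4),
$$P[Q_\omega(v)(u\cdot\phi)^2]\ge(4\mu-C/\omega)\Lambda,\qquad|P[H_\omega(v)\,u\cdot\phi]|\le C\Lambda/\omega^2,$$
where $\mu\in(0,1]$ depends only on $B$. The corresponding sample averages differ by at most $C\omega^2\varepsilon$ and $C\omega\varepsilon$.

For $G$ as in (3), $j\in\{1,2\}$ and a constant $x\ge1$, split according to whether $|u\cdot\phi|\le x$. Lemma 2(a) and (F1) give
$$P_n\big[(1-w)|G||u\cdot\phi|^j\big]\le C\rho\Lambda x^2+P_n\Big[|G||u\cdot\phi|^j\min\Big\{1,\frac{(u\cdot\phi)^2}{x^2}\Big\}\Big]\le\frac{C\Lambda}\omega\big(\rho\omega x^2+x^{-2}+\omega\varepsilon\big).$$

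Take $\mu',\delta,L$ from Lemma 5, and then choose $x$ and $\omega_s$ large. Let $\omega_1$ be the first stage frequency that is at least $L\nu$, so that $\omega_1\le C\nu$. The hypotheses $\rho\nu\le c$, $M\ge C\nu$ and $M^4\varepsilon\le c$ now give (6), with this $\mu$, at every stage up to $\omega_1$.

Suppose that $\|\vartheta_0-\theta^\circ\|\le\delta/\omega_s$. Then Lemma 4 applies to these stages in turn. None of them stops, since $\|J\|\ge\mu'\Lambda/2>\omega/M$. Lemma 5 gives the conclusion.

*The start.* It remains to show that Start A reaches any prescribed constant accuracy. The DPO loss is
$$\mathcal L_n(\theta)=P_n\big[\log(2\cosh(\theta\cdot\phi/2))-Y\theta\cdot\phi/2\big].$$
Let $\mathcal L$ be its expectation under clean labels. By Lemma 2 and Cauchy–Schwarz, $|\mathcal L_n-\mathcal L|\le CR(\varepsilon+\sqrt\rho)$ on the ball of radius $R$.

If $\kappa\le R$, then $\mathcal L$ is minimized at $\theta^*$. It is strongly convex on the ball, with a constant depending only on $B$ and $R$. This holds because, for unit $u$, with probability at least $1/2$ both $|u\cdot\phi|\ge c$ and $|\theta\cdot\phi|\le CR$. The angular error is therefore at most $C_R(\varepsilon+\sqrt\rho)^{1/2}$.

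If $\kappa>R$, then (F1) gives
$$\mathcal L(R\vartheta)\le P\big[(1+R|\vartheta\cdot\phi|)e^{-R|\vartheta\cdot\phi|}\big]\le C/R .$$
So both the fit and $\vartheta$ misclassify a clean label with probability at most $C/R+CR(\varepsilon+\sqrt\rho)$. Every two-dimensional marginal of $\phi$ has density at least $c$ on the unit disc. Hence the angle between the fit and $\vartheta$ obeys the same bound, up to a constant.

Choose $R$ large, and then $\rho$ and $\varepsilon$ small. ∎

*Proof of Corollary 1.* Take $\nu=Cr^{-1}\log(1/r)$. The hypotheses of Theorem 2 hold; for $M\ge C\nu$, note that $M^4\varepsilon\le c$ implies $n\ge1/r$.

The caps at level $j$ have radius at most $r2^{-1-j/2}$. Since $d\ge14$, their total probability is at most
$$\sum_{j\ge0}C\nu^62^{6j}2^{-d-jd/2}\le Cr^{-7}2^{-d}.$$
The remaining $Cn$ caps have radius at most $rn^{-1/d}/2$, and total probability at most $C2^{-d}$. ∎

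*Proof of Theorem 3(a).* We may assume $p\ge15$, by enlarging $C$. Let $\gamma=1-2\rho$ and $\bar s=P_ns\ge\gamma$. Constants are chosen in the order $\beta$, $\mu$, $(\delta,L)$, $\nu$, $\omega_s=L\nu$, $\eta$.

The exceptional set is $\mathcal E(w)$ together with the set in Lemma 6. For a large constant $\nu$, the calculation in Corollary 1 bounds its measure by $Ce^{-cp}$.

Write $v=\vartheta\cdot\phi$. By Lemmas 2 and 6,
$$\big\|P_n[Y\phi]-\bar sP[vg(v)]\vartheta\big\|\le C(\eta+\varepsilon).$$
Since $P[vg(v)]\ge c$, we get $\|\vartheta_0-\vartheta\|\le C(\eta+\varepsilon)$.

*Computing $W$.* While (1) fails, replace $W$ by $(1-a)W+auu^\top$, where $u$ is a bottom eigenvector of $\nabla\Phi(W)$ and $a=c'n^{-3}$ for a small constant $c'$. Along this segment the initial slope is below $-1/n$, and the second derivative is $O(n^2)$. Each step therefore lowers $\Phi$ by a constant times $n^{-4}$. Since $|\Phi|=O(\log n)$, condition (1) is reached in polynomial time.

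*Curvature.* Direct differentiation gives
$$J_{\omega_s}(\vartheta_0)=\beta^2\nabla\Phi(W),\qquad\langle\nabla\Phi(W),W\rangle=P_n[z(1-D_W)].$$
Write $Q=Q_{\omega_s}$. By Lemma 2(b), replacing $z$ by $sQ(v)$ in the last average costs at most $C\omega_s^3(\eta+\varepsilon)$. By Lemma 6, (F2) and (4), $P_n[sQ]\ge c\gamma\Lambda-\eta$ for large $\omega_s$.

Given $v$, each unit $u\perp\vartheta_0$ makes $u\cdot\phi$ normal with variance at least $1/2$. So $\mathbb E[D_{uu^\top}\mid v]\le C\beta$. By convexity in $W$, the same holds for $D_W$. Therefore
$$P_n[|Q|D_W]\le C\beta\Lambda+C\omega_s^2\varepsilon .$$

The constants multiplying $\gamma\Lambda$ and $\beta\Lambda$ do not depend on $\beta$ or $\omega_s$. Take $\beta$ to be a small multiple of $\gamma$, and $\mu$ a small multiple of $\gamma\beta^2$. For any large $\omega_s$, and then small enough $\eta$ and $\varepsilon$, condition (1) gives $J_{\omega_s}(\vartheta_0)\succeq2\mu\Lambda I$.

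Shrinking $\eta$ and $\varepsilon$ further, we have $\|\vartheta_0-\theta^\circ\|\le\delta/\omega_s$ and, by (5), $\bar J_{\omega_s}\succeq\mu\Lambda I$. Apply Lemma 5 with $\omega_1=\omega_s$. ∎

*Proof of Theorem 3(b).* Now $\|\hat\vartheta-\vartheta\|\le C\varepsilon\log n$. Put $v=\vartheta\cdot\phi$ and $\hat s(x)=P_n[s\cos(xv)]$.

*The spectrum along $\vartheta$.* For $y=2^jx_0\le n^6$, apply Lemma 1 with $\ell=\max\{e^{-c_1y^2},\varepsilon\}$. If $c_1$ is small, the balls have radius at most $y/20$. The directions whose line meets one of them at distance at least $y$ from the origin lie in $Cn$ caps of radius $1/4$.

Over all $j$, these caps have measure at most $Cn\log n\cdot4^{-(p-1)}\le Ce^{-cp}$. Add them to the exceptional set. Outside them,
$$|\hat s(x)|\le e^{-c_1x^2/4}+C\varepsilon\qquad(x_0\le|x|\le n^6).$$
Together with Lemma 6, this gives
$$\hat s(x)=\bar se^{-x^2/2}+e(x)+O(\varepsilon)\qquad(|x|\le n^6),\tag{8}$$
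where $\int e^{\pi B|x|}|e(x)|\,dx$ is as small as we wish once $x_0$ is large and $\eta$ is small.

*The estimate.* Take $t=C\sqrt{\log n}$ and a large constant $m$, so that $\hat s(t)$ and $\hat s(mt)$ are $O(\varepsilon)$. For $k\in[1/(2B),2B]$, define
$$G_k(v)=\frac{\cos tv-\cos mtv}{\tanh(kv/2)},\qquad Z(k)=P_n[YG_k(\hat\vartheta\cdot\phi)].$$
Let $\hat\kappa$ be the largest multiple of $1/n$ in this range with $Z(\hat\kappa)\ge0$, or $1/(2B)$ if there is none. Since $|G_k|\le Ct$ and $|G_k'|\le Ct^2$,
$$Z(k)=P_n[s\,g(v)G_k(v)]+O(t^2\varepsilon\log n).$$

*The sign of $Z$.* For $k\in[3\kappa/4,2B]$ with $k\ne\kappa$, we claim that
$$\frac{g(v)}{\tanh(kv/2)}=1+\frac{\sinh((\kappa-k)v/2)}{\cosh(\kappa v/2)\sinh(kv/2)}=1+\frac{\kappa-k}k\int\cos(xv)f(x)\,dx$$
for an even probability density $f$.

To see this, recall that for $0<a<a'$ the function $\sinh(av)/\sinh(a'v)$ has the positive Fourier transform
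$$\frac\pi{a'}\cdot\frac{\sin(\pi a/a')}{\cosh(\pi x/a')+\cos(\pi a/a')}.$$
Take $a=|\kappa-k|/2$ and $a'=k/2$, so that $a/a'\le1-c$. Then $f$ is the convolution of the normalized transform with the density $\kappa^{-1}\operatorname{sech}(\pi x/\kappa)$. It follows that
$$f(x+y)\le e^{\pi B|y|}f(x),\qquad ce^{-\pi B|x|}\le f(x)\le Ce^{-c|x|}.$$

Put $\Gamma=f*\hat s$. By (8), $cf(y)-C\varepsilon\le\Gamma(y)\le Cf(y)+C\varepsilon$ for $|y|\le mt$. For large $m$, this gives $\Gamma(t)-\Gamma(mt)\ge ce^{-\pi Bt}-C\varepsilon$. Finally,
$$Z(k)=\frac{\kappa-k}k\{\Gamma(t)-\Gamma(mt)\}+O(t^2\varepsilon\log n).$$

Let $\Delta=e^{C\sqrt{\log n}}\varepsilon$. If $\Delta\ge1/(8B)$, the conclusion is trivial after enlarging $C$. Otherwise $Z(k)$ has the sign of $\kappa-k$ whenever $k\in[3\kappa/4,2B]$ and $|k-\kappa|\ge\Delta$. Hence $|\hat\kappa-\kappa|\le\Delta+1/n$. ∎

*Proof of Corollary 2.* For the first claim, take the union of the exceptional sets over all messages, with the constant in the message length small enough.

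For the second, take $r=c/\sqrt{\log n}$. Let the message name the Voronoi cell of $\vartheta$ in a maximal $r$-separated subset of the sphere. There are at most $(C/r)^p$ cells, and Theorem 1 applies within each. ∎

*Proof of Corollary 3.* The variables $s_iY_i$ are clean labels. A flag can be wrong only if $s_iY_i\ne\operatorname{sign}v_i$ or $\operatorname{sign}(\hat\vartheta\cdot\phi_i)\ne\operatorname{sign}v_i$.

By Hoeffding's inequality, Lemma 2(a) and (F1), the first case has frequency at most $P_ne^{-\kappa|v|}+\varepsilon\le C(\kappa^{-1}+\varepsilon)$.

A sign disagreement at a small angle $\alpha$ implies $|v|\le|u\cdot\phi|\tan\alpha$ for a fixed unit $u\perp\vartheta$. This has probability at most $C\alpha$. Disagreement regions form a class of VC dimension $O(p)$, so their frequencies are uniformly within $C\varepsilon$ of their probabilities, except with probability $n^{-p}$. Insert $\alpha\le CM\varepsilon$. ∎
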